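\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{exa}[lem]{Example}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}

\title{Which Non-quasilinear Bidders Preserve the Lattice of\\ Walrasian Prices in Combinatorial Auctions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Walrasian prices are closed under coordinatewise minimum and maximum in two classical settings: quasilinear bidders with gross substitutes, and unit-demand bidders with arbitrary income effects. Niazadeh and Wilkens asked whether this lattice structure exists more generally. We answer the question for continuous utilities that depend on the bundle and the total payment, with free disposal and finite willingness to pay.

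The only generalization is a \emph{splice} of the two settings: a bidder whose demand departs from that of a quasilinear gross substitutes bidder only at prices where both buy at most one item. Splices form the unique largest domain with the lattice property, among domains that contain the quasilinear unit-demand bidders and are closed under renaming items and adding worthless ones. The main step shows that the standard sufficient conditions, gross substitutes and the law of aggregate demand, force a bidder to be a splice. We also show that gross substitutes alone is necessary and sufficient to guarantee a lowest equilibrium. When goods are normal, this weaker guarantee again holds exactly for splices.
\end{abstract}

\section{Introduction}

An auction often has many Walrasian equilibria, and an auctioneer has to choose among them. In the familiar models there is a canonical choice. The equilibrium prices form a lattice, and its lowest point is the one that every bidder likes best. Ascending auctions aim for this point, and for unit-demand bidders it gives a truthful mechanism.

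The lattice theorem has two classical versions. Gul and Stacchetti~\cite{GS} let bidders buy many items, but assume quasilinear utilities and gross substitutes. Demange and Gale~\cite{DG} allow arbitrary income effects, but assume that each bidder wants one item. Niazadeh and Wilkens~\cite{NW} study combinatorial auctions without quasilinearity, and they ask whether the lattice extends beyond these two cases.

A small example shows what can go wrong. Two leases are for sale. A restaurant owner values each at $3$ and pays with borrowed money, so that a total payment of $x$ costs her $x^2$. A quasilinear rival wants only the second lease and values it at $10$. The prices $(0,2)$ and $(1,1)$ are both Walrasian, with one lease going to each bidder. At $(0,1)$ or any lower prices, the owner insists on both leases. So no equilibrium lies below both. A discount on the first lease has made her bid harder for the second.

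One might expect a large class of better-behaved income effects that avoids this problem. We determine that class exactly, and it is very small. Throughout, utility is continuous and depends on the bundle and the total payment, extra items never hurt, and willingness to pay is finite. We assume no smoothness, and we allow ties and zero prices.

\paragraph{Lattices and Splices}
Call a bidder a \emph{splice} if her demand equals that of some quasilinear gross substitutes bidder at every price vector where either of them buys two or more items. Both classical kinds of bidder are splices. Any other splice behaves quasilinearly above one utility level and buys at most one item below it.

\begin{thm}[Informal]
If every bidder is a splice, the Walrasian prices form a nonempty lattice under coordinatewise minimum and maximum. If a bidder is not a splice, closure under minimum fails in a market made of at most two renamed copies of her and some quasilinear unit-demand bidders.
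\end{thm}

The lattice theorem was already known to hold without quasilinearity under gross substitutes and the law of aggregate demand~\cite{Sch}. Neither condition mentions the form of the utility function, so they appear to allow a wide range of income effects. The core of this paper shows that they do not.

\begin{thm}[Informal]
A bidder satisfies gross substitutes and the law of aggregate demand if and only if she is a splice.
\end{thm}

The proof works one utility level at a time. When two overlapping bundles are tied, a discount on a shared item must preserve the tie. Money therefore converts into utility at the same rate for both bundles. A connectedness argument spreads this equality to all bundles demanded at that level, provided one of them has two items. The common rate defines a rescaling of utility in which the bidder's choices are quasilinear.

\paragraph{Lowest Equilibria and Normal Goods}
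An auctioneer may need only the bottom of the lattice. This weaker property also has an exact characterization.

\begin{thm}[Informal]
If every bidder satisfies gross substitutes, there is a lowest Walrasian price vector. If a bidder violates gross substitutes, she can be given single-item rivals so that some two equilibria have no equilibrium below both.
\end{thm}

The extra room in this theorem comes entirely from inferior goods. It disappears if goods are \emph{normal}, meaning that extra money never makes a bidder prefer to give up items.

\begin{cor}[Informal]
For normal goods, a lowest equilibrium is guaranteed exactly for splices. In particular, a bidder with utility $v(S)-c(x)$, where $c$ is strictly convex and $v$ is not unit-demand, belongs to a market that has equilibria but no lowest one.
\end{cor}

\paragraph{Related Work}
The closest work is by Schlegel~\cite{Sch}. He proves the lattice theorem for trading networks with frictions, under full substitutability and the laws of aggregate demand and supply, and shows by example that substitutability alone is not enough. The sufficiency of gross substitutes and the law of aggregate demand is thus his result. We include a short proof for our model, which uses his idea of breaking ties by perturbation. To our knowledge, the necessity of these conditions for every bidder, their equivalence with being a splice, and the characterization of lowest equilibria are new. Schlegel also lets utility depend on each price separately, as it does under item-specific taxes. Our classification does not cover that case. Galichon, Samuelson and Vernet~\cite{GSV} give related lattice theorems for general supply correspondences.

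Kelso and Crawford~\cite{KC} introduced gross substitutes. Their existence argument does not need quasilinearity, and it gives a side-optimal outcome on a discrete price grid without ties. Our proof for lowest equilibria uses their auction, perturbed so that it cannot overshoot. The law of aggregate demand and the counting arguments that use it come from matching with contracts; see Hatfield and Milgrom~\cite{HM}. Existence with income effects is studied further by Fleiner et al.~\cite{FJJT} and Baldwin et al.~\cite{BEJKT}. The latter prove existence under the weaker condition of net substitutes, and they observe that gross substitutes restricts income effects substantially. For unit demand, Alaei, Jain and Malekian~\cite{AJM} describe the extreme equilibria recursively.

Mechanism design has results of a similar kind. Kazumura and Serizawa~\cite{KS} and Malik and Mishra~\cite{MM} show that adding one preference to certain non-quasilinear domains rules out efficient truthful auctions. Ma, Meir and Parkes~\cite{MMP} show that VCG-like social choice is confined to \emph{parallel} preferences, whose utility curves are translates of one another. We derive a translation property of the same sort from the order structure of prices.

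\section{Settings and Notations}

There is a set $\I$ of $m$ items. A bidder has utility $u(S,x)$ for receiving $S\subseteq\I$ and paying $x\ge0$. We always assume that $u$ is continuous and strictly decreasing in $x$, that it is nondecreasing in $S$, and that $u(\emptyset,0)=0$. We add one assumption to the model of~\cite{NW}: willingness to pay is finite, so $u(\I,H)<0$ for some $H$. For prices $p\in\mathbb{R}_+^{\I}$, write $p(S)=\sum_{j\in S}p_j$ and
\[
U(p)=\max_S u(S,p(S)),\qquad D(p)=\{S: u(S,p(S))=U(p)\}.
\]
We write $p>0$ if every price is positive, and $p\wedge q$ and $p\vee q$ for the coordinatewise minimum and maximum. We abbreviate $S\cup\{k\}$ and $S\setminus\{k\}$ to $S+k$ and $S-k$.

\begin{defn}
A \emph{market} is a finite set of bidders on a common set of items. A \emph{Walrasian equilibrium} is a price vector $p$ and a bundle $S_i$ for each bidder $i$ such that:
\begin{itemize}
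\item \textbf{[Feasibility]} the bundles $S_i$ are pairwise disjoint;
\item \textbf{[Satisfaction]} $S_i\in D_i(p)$ for every $i$;
\item \textbf{[Market clearance]} every item with a positive price lies in some $S_i$.
\end{itemize}
In this case we call $p$ \emph{Walrasian}.
\end{defn}

A bidder is \emph{quasilinear} if $u(S,x)=v(S)-x$, and we then write $D_v$ for her demand. She is \emph{unit-demand} if $u(S,x)=\max\{u(R,x):R\subseteq S,\ |R|\le1\}$. A \emph{single-item bidder} is a quasilinear bidder who values only one item. A \emph{copy} of $u$ is obtained by renaming the items and possibly adding items that she ignores.

An item is \emph{free} if its price is zero. A bundle $S\in D(p)$ is \emph{lean} if no proper subset with the same total price is in $D(p)$. The demanded bundles are exactly the lean ones with any free items added. An equilibrium remains an equilibrium when its bundles are made lean. A bundle is \emph{large} if it has at least two items. A bidder \emph{buys two items} at $p$ if some lean bundle in $D(p)$ is large.

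We use three elementary facts.
\begin{itemize}
\item[(F1)] $D(p')\subseteq D(p)$ for all $p'$ near $p$. Also, demand is unique at almost every $p$. Indeed, if $S\ne T$, the price of an item in just one of them moves one utility strictly and leaves the other fixed.
\item[(F2)] If $S\in D(p)$ and some prices outside $S$ rise, then $S$ stays demanded, and no demanded bundle contains an item whose price rose.
\item[(F3)] Each item $k$ has a continuous \emph{threshold} $\theta_k(p)\in[0,H)$ that does not depend on $p_k$. The item is in every demanded bundle if $p_k<\theta_k(p)$, in none if $p_k>\theta_k(p)$, and in some but not all if $p_k=\theta_k(p)$.
\end{itemize}
For (F3), note that the best utility from bundles containing $k$ is continuous in $p$ and strictly decreasing in $p_k$. It is negative at $p_k=H$. At $p_k=0$ it is at least the best utility from bundles without $k$, which is nonnegative. The threshold is the price at which the two are equal.

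\begin{defn}
A bidder satisfies:
\begin{itemize}
\item \textbf{gross substitutes (GS)} if every threshold $\theta_k$ is nondecreasing in $p$;
\item \textbf{the law of aggregate demand (LAD)} if for all $p\le q$ and $T\in D(q)$, some $S\in D(p)$ has $|S|\ge|T|$;
\item \textbf{the rebate property} if a demanded bundle stays demanded when the price of one of its items falls;
\item \textbf{normality} if $u(S,y+d)\ge u(T,x+d)$ implies $u(S,y)\ge u(T,x)$, for all $\emptyset\ne T\subseteq S$ and $x,y,d\ge0$.
\end{itemize}
\end{defn}

GS says that an item the bidder insists on is still insisted on after other prices rise. This is the condition of~\cite{KC}, imposed at prices without ties. Every quasilinear bidder has the rebate property.

\section{From markets to individual demand}

We first build markets that expose a failure of GS or of the rebate property.

\begin{lem}\label{lem:needGS}
Suppose $u$ violates GS. Then some market consisting of $u$ and $2m$ single-item bidders has two Walrasian price vectors with no Walrasian price vector below both.
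\end{lem}

\begin{proof}
There are items $j\ne k$ and vectors $p,q$, differing only in that $p_j<q_j$, with $\theta_k(q)<\theta_k(p)$. Hold the prices outside $\{j,k\}$ fixed. Let $a$ be the best utility from bundles with neither $j$ nor $k$. Let $f(x)$ be the best utility from bundles with $j$ and without $k$, when $j$ costs $x$.

If $f(x)=a$ for some $x\in(p_j,q_j)$, split the interval at $x$ and keep a part over which $\theta_k$ falls. We may therefore assume one of two cases:
\[
\text{Case I: } f(q_j)\ge a,\qquad\qquad \text{Case II: } f(p_j)\le a .
\]
Now choose $p_k=q_k$ strictly between $\theta_k(q)$ and $\theta_k(p)$.

Give each item $l$ two single-item bidders. The first has value $p_l$. The second also has value $p_l$, except that her value is $H$ if $l=k$, and $q_j$ if $l=j$ in Case II. Every Walrasian price vector is at least $p$, since otherwise two rivals insist on the same item. The vector $p$ itself is not Walrasian, since both $u$ and the rival of value $H$ insist on $k$.

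Let $q'$ be $p$ with the price of $k$ raised to $H$. At both $q$ and $q'$, bidder $u$ does not demand $k$, and we give it to the rival of value $H$. In Case I, $u$ demands a bundle containing $j$ at $q$, and the rivals for $j$ are indifferent at $q'$. In Case II, $u$ demands a bundle without $j$ at both vectors, and we give $j$ to the rival of value $q_j$. Any remaining item goes to an indifferent rival. So $q$ and $q'$ are Walrasian, and $q\wedge q'=p$.
\end{proof}

\begin{lem}\label{lem:needR}
Suppose $u$ violates the rebate property. Then in some market on $2m$ items, consisting of two copies of $u$ and quasilinear unit-demand bidders, the Walrasian prices are not closed under minimum.
\end{lem}

\begin{proof}
Let $j\in S\in D(p)$, and let $p'$ be $p$ with the price of $j$ lowered, where $S\notin D(p')$. By (F3), every bundle in $D(p')$ contains $j$. Choose $T\in D(p')$ minimizing the size of the symmetric difference $T\triangle S$. This minimum is positive.

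Take two disjoint copies of $\I$, and a copy of $u$ on each. For every $l\ne j$, add $2-\mathbf 1_S(l)-\mathbf 1_T(l)$ quasilinear unit-demand bidders, who value either copy of $l$ at $p_l+1$ and value nothing else. The prices $(p,p')$ are Walrasian: the copies of $u$ take $S$ and $T$, and the other bidders take the remaining items. By symmetry, $(p',p)$ is Walrasian.

Suppose that their minimum $(p',p')$ is Walrasian, and take a lean equilibrium. Each unit-demand bidder receives exactly one copy of her item. The copies of $u$ therefore receive bundles $T_1,T_2\in D(p')$ with
\[
\mathbf 1_{T_1}+\mathbf 1_{T_2}\le \mathbf 1_S+\mathbf 1_T ,
\]
and equality holds at $j$ and at every item with a positive price. By adding free items to $T_1$ and $T_2$, we obtain equality everywhere while keeping both in $D(p')$. Since $|X\triangle S|$ is an affine function of $\mathbf 1_X$,
\[
|T\triangle S|=|T_1\triangle S|+|T_2\triangle S|\ge 2|T\triangle S| ,
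\]
a contradiction.
\end{proof}

\section{A generalization of the two classical domains}

\begin{defn}
Two bidders on the same items \emph{agree on large purchases} if they have the same set of demanded bundles at every price vector where at least one of them buys two items. A bidder is a \emph{splice} if she agrees on large purchases with some quasilinear GS bidder.
\end{defn}

Quasilinear GS bidders are splices. So are all unit-demand bidders, who agree on large purchases with the valuation $v=0$. Some splices are of neither kind.

\begin{exa}
On two items, let
\[
u(\emptyset,x)=-2x,\quad u(\{1\},x)=3-x,\quad u(\{2\},x)=\min\{3-x,\,4-2x\},\quad u(\{1,2\},x)=4-x .
\]
Let $v$ give value $3$ to each item and $4$ to the pair. Both bidders demand the pair exactly when $p\in[0,1]^2$, and their utilities coincide there. So $u$ is a splice. At higher prices she switches between the single items along the line $3-p_1=4-2p_2$, which no quasilinear bidder does.
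\end{exa}

\begin{lem}\label{lem:select}
Let $f$ be continuous on $[a,b]$. Suppose that at each point it equals one of finitely many continuous nondecreasing functions. Then $f(a)\le f(b)$.
\end{lem}

\begin{proof}
Use induction on the number of functions. Choose one, $g$, with $g(a)=f(a)$, and let $c$ be the last point where $f=g$. Then $f(a)\le f(c)$. If $c<b$, the other functions suffice on $(c,b]$, and by continuity on $[c,b]$. Hence $f(c)\le f(b)$.
\end{proof}

\begin{lem}\label{lem:transfer}
If two bidders agree on large purchases and one satisfies GS, so does the other. Every splice satisfies GS and the rebate property.
\end{lem}

\begin{proof}
Let $u$ agree on large purchases with a GS bidder whose thresholds are $\theta'_k$. Let $\bar\theta_k(p)$ be the solution $x\ge0$ of
\[
u(\{k\},x)=\max\Big\{0,\ \max_{j\ne k}u(\{j\},p_j)\Big\},
\]
or $0$ if there is none. This function is continuous and nondecreasing.

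Suppose $\theta_k(p)>0$, and set $p_k=\theta_k(p)$. If the two bidders have the same demand at $p$, then $\theta_k(p)=\theta'_k(p)$. Otherwise $u$ does not buy two items at $p$. She then demands both $\{k\}$ and a bundle of size at most one without $k$, so $\theta_k(p)=\bar\theta_k(p)$. Thus $\theta_k$ equals $\theta_k'$, $\bar\theta_k$ or $0$ at every point. By Lemma~\ref{lem:select}, it is nondecreasing.

Now let $u$ be a splice, agreeing on large purchases with $v$. Let $j\in S\in D(p)$, and let $p'$ be $p$ with the price of $j$ lowered. We must show $S\in D(p')$, and we may assume that $S$ is lean.

If $S$ is large, then $D(p)=D_v(p)$. By quasilinearity, $S$ is still a lean demanded bundle of $v$ at $p'$. So $S\in D_v(p')=D(p')$.

If $S=\{j\}$, take a lean $T\in D(p')$. It contains $j$, and we are done unless $T$ is large. In that case $D(p')=D_v(p')$. Raise the price of $j$ from $p'_j$ to its threshold for $v$. Throughout, $T$ remains a lean demanded bundle of $v$, so the two demands stay equal. Hence the two thresholds for $j$ are equal, and $p$ lies on this segment. It follows that $S\in D_v(p)$, and so $S\in D_v(p')=D(p')$.
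\end{proof}

\section{Main results and their applications}

All bidders below satisfy the assumptions of Section~2.

\begin{thm}[Lowest equilibria]\label{thm:low}
If every bidder in a market satisfies GS, there is a Walrasian price vector that is coordinatewise at most every other. Conversely, if $u$ violates GS, then some market consisting of $u$ and single-item bidders has equilibria but no lowest one.
\end{thm}

\begin{thm}[Classification]\label{thm:class}
The following are equivalent for a bidder $u$:
\begin{itemize}
\item[(i)] $u$ satisfies GS and LAD;
\item[(ii)] $u$ satisfies GS and the rebate property;
\item[(iii)] $u$ is a splice.
\end{itemize}
Suppose these hold and $u$ buys two items at some prices. Then there are a level $t^*\ge0$ and a quasilinear GS bidder $v$ such that $D(p)=D_v(p)$ whenever $U(p)\ge t^*$, and neither bidder buys two items when $U(p)<t^*$.
\end{thm}

\begin{thm}[Lattices]\label{thm:lattice}
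If every bidder in a market is a splice, the Walrasian prices form a nonempty compact set that is closed under $\wedge$ and $\vee$. Conversely, if $u$ is not a splice, then closure under $\wedge$ fails in some market on at most $2m$ items, consisting of at most two copies of $u$ and quasilinear unit-demand bidders.
\end{thm}

The first corollary restates Theorem~\ref{thm:lattice} as an answer to the question of~\cite{NW}.

\begin{cor}
Let $\mathcal D$ be a class of bidders that contains all quasilinear unit-demand bidders and all copies of its members. The Walrasian prices of every market drawn from $\mathcal D$ are closed under $\wedge$ if and only if every member of $\mathcal D$ is a splice. In that case equilibria always exist, and their prices are also closed under $\vee$.
\end{cor}

The last part of Theorem~\ref{thm:class} often leaves no room for any income effect. If a splice buys two items at some prices where her utility is zero, then $t^*=0$, and her demand is quasilinear at all prices.

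For normal goods, the obstruction needs neither a second copy nor extra items.

\begin{cor}\label{cor:normal}
A bidder who satisfies normality satisfies GS if and only if she is a splice. If she is not a splice, then some market consisting of her and $2m$ single-item bidders has two Walrasian price vectors with none below both.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:class} and Lemma~\ref{lem:needGS}, it suffices to derive the rebate property from GS and normality. Let $j\in S\in D(p)$, and let $p'$ be $p$ with the price of $j$ lowered. Add $\eta>0$ to every price outside $S$, obtaining $p_\eta$ and $p'_\eta$. No item outside $S$ is demanded at $p_\eta$, and by GS none is demanded at $p'_\eta$. So any $T\in D(p'_\eta)$ has $T\subseteq S$, and $j\in T$ by (F3). The bidder weakly prefers $S$ to $T$ at $p_\eta$, and both payments fall by the same amount. Normality gives $S\in D(p'_\eta)$. Now let $\eta\to0$.
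\end{proof}

This applies to a common model of costly borrowing, however slight the curvature of the cost.

\begin{cor}
Let $u(S,x)=v(S)-c(x)$, where $c$ is continuous, increasing and strictly convex, and $c(0)=0$. If $v$ is not unit-demand, then some market consisting of $u$ and single-item bidders has equilibria but no lowest one.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:low}, it suffices to show that GS fails. Suppose it holds. Convexity of $c$ gives normality, so $u$ has the rebate property.

Since $v$ is not unit-demand, some large $S$ is worth strictly more than each of its proper subsets. With prices $H$ outside $S$ and small positive prices on $S$, it is the only demanded bundle. Raise the price of some $k\in S$ to its threshold $\theta>0$. By GS, the demanded bundles are now $S$ and $S-k$. Both stay demanded when the price of an item in $S-k$ falls. So $c(x+\theta)-c(x)=v(S)-v(S-k)$ for two values of $x$, contradicting strict convexity.
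\end{proof}

Without normality, the classes in Theorems~\ref{thm:low} and~\ref{thm:lattice} differ.

\begin{exa}\label{ex:inferior}
On two items, let $u(\emptyset,x)=-x$, $u(\{1\},x)=u(\{2\},x)=2-x$ and $u(\{1,2\},x)=3-\frac34x$. Then $\theta_2(p)=\min\{2,(4+p_1)/3\}$, and symmetrically for $\theta_1$. So GS holds. The bidder buys both items at $(\frac32,\frac32)$ but only the first at $(0,\frac32)$, so she is not a splice.
\end{exa}

\section{Proof of the main results}

\subsection{Proof of Theorem~\ref{thm:low}}

The converse is Lemma~\ref{lem:needGS}. For the first statement, we begin by combining bundles demanded at two price vectors.

\begin{lem}\label{lem:meet}
Let $u$ satisfy GS, and let $S\in D(p)$ and $T\in D(q)$. Put $A=\{j:p_j\le q_j\}$ and $B=\I\setminus A$. Then some $R\in D(p\wedge q)$ has $R\cap A\subseteq S$ and $R\cap B\subseteq T$. If $u$ also satisfies LAD, and $S$ is the only demanded bundle at points arbitrarily near $p$, then we can also require $|R|\ge|S|$.
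\end{lem}

\begin{proof}
Obtain $q'$ from $q$ by slightly raising the prices in $B\setminus T$, keeping $q'<p$ on $B$. By (F2), $q'_k>\theta_k(q')$ for $k\in B\setminus T$. Next choose $p'$ very near $p$ so that every bundle in $D(p')$ lies inside $S$. This is possible by (F2). Under the extra hypothesis, choose $p'$ with $D(p')=\{S\}$. Let $r$ equal $p'$ on $A$ and $q'$ on $B$.

We have $r\le p'$. So for $k\in A\setminus S$, GS gives $\theta_k(r)\le\theta_k(p')<p'_k=r_k$. The vector equal to $p$ on $A$ and $q'$ on $B$ is at most $q'$, and $r$ is as near to it as we like. So for $k\in B\setminus T$, GS and continuity give $\theta_k(r)<q'_k=r_k$.

Hence every $R\in D(r)$ satisfies both inclusions. Under the extra hypothesis, LAD provides one with $|R|\ge|S|$. For small perturbations, $D(r)\subseteq D(p\wedge q)$ by (F1).
\end{proof}

Let $P$ be the set of prices at which the bidders have pairwise disjoint demanded bundles. It is closed, and it contains all Walrasian prices and all sufficiently high prices. By Lemma~\ref{lem:meet}, it is closed under $\wedge$. So a vector $r\in P$ minimizing $\sum_j r_j$ is the least element of $P$. We show that $r$ is Walrasian.

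Fix disjoint bundles $S_i\in D_i(r)$ and a positive integer $N$. We run an auction in which bidder $i$ has a counter $c_{ij}\in\{0,\dots,N\}$ for each item, and faces the personal prices
\[
r_jc_{ij}/N+e_{ij}.
\]
Choose the offsets $e_{ij}\in(0,1/N)$ so that her demand is unique for every setting of her counters, and lies inside $S_i$ when all her counters equal $N$. By (F2) and (F1), the second requirement holds on a nonempty open set of offsets, and the first holds almost everywhere.

Start all counters at zero. While some item $j$ is demanded by two or more bidders, choose one of them whose counter for $j$ is smallest, and increase that counter by one. By GS, a bidder with $j\notin S_i$ and $c_{ij}=N$ does not demand $j$. At most one bidder has $j\in S_i$, so the chosen counter is always below $N$. The auction therefore stops, with disjoint bundles $R_i$.

By GS, a bidder who demands $j$ keeps demanding it until her own counter for $j$ moves. When that counter moves, another bidder demands $j$ with a counter at least its old value. So once $j$ has been contested, somebody always demands it. Moreover, the largest counter among those who demand $j$ never falls, and no counter for $j$ exceeds it by more than one.

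At the end, put $p_j=r_jc_{ij}/N$ if $j\in R_i$. Put $p_j=0$ if $j$ is unallocated; all counters for such an item are zero. On $R_i$, bidder $i$'s personal prices are within $1/N$ of $p$. Outside $R_i$ they are at most $p_j+(r_j+1)/N$. By (F2), she demands $R_i$ at a price vector within $O(1/N)$ of $p$.

Let $N\to\infty$ along a subsequence on which the allocation is constant and $p$ converges. By (F1), the limit is an equilibrium, and its price vector is at most $r$. This vector lies in $P$, so it equals $r$.\qed

\subsection{Proof of Theorem~\ref{thm:class}}

Lemma~\ref{lem:transfer} shows that (iii) implies (ii). For the other implications we need two lemmas about ties.

\begin{lem}\label{lem:unique}
Let $u$ have the rebate property, and let $S\in D(p)$.
\begin{itemize}
\item[(a)] If the prices of the items in $J\subseteq S$ fall, then $S$ stays demanded and every demanded bundle contains $J$.
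\item[(b)] If $S$ is lean, there are $p'>0$ arbitrarily near $p$ with $D(p')=\{S\}$.
\end{itemize}
\end{lem}

\begin{proof}
For (a), lower the prices one at a time. Any $j\in J$ can be taken last, and then its price ends strictly below its threshold.

For (b), slightly lower every positive price in $S$, and then slightly raise every price outside $S$. A demanded bundle now lies inside $S$, contains every item of $S$ that was not free, and belongs to $D(p)$. Since $S$ is lean, this bundle is $S$. By (F1), a further small change makes all prices positive.
\end{proof}

\begin{lem}\label{lem:swap}
Assume (ii). Let $p>0$, $S\in D(p)$, $k\notin S$ and $p_k=\theta_k(p)$. Then $D(p)$ contains $S+k$, or $S+k-j$ for some $j\in S$.
\end{lem}

\begin{proof}
Move to nearby positive prices where $S$ is the only demanded bundle. Then lower the price of $k$ to its threshold. The resulting vector $p'$ is near $p$, so $D(p')\subseteq D(p)$. At $p'$, the only demanded bundle without $k$ is $S$. By GS, every demanded bundle lies inside $S+k$.

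Let $T$ be a largest bundle in $D(p')$ containing $k$. Slightly lower the prices on $S\cap T$, obtaining $p''$. By Lemma~\ref{lem:unique}(a), (F1) and the choice of $T$, we have $D(p'')=\{S,T\}$.

Suppose $S\setminus T$ contains distinct items $j$ and $l$. Then $\theta_l(p'')=p''_l$. A slight fall in the price of $j$ leaves $S$ as the only demanded bundle, so it strictly raises $\theta_l$. This contradicts GS. Hence $|S\setminus T|\le1$.
\end{proof}

\subsubsection{Part 1: (i) and (ii) are equivalent}

Assume (i). Let $j\in S\in D(p)$, and let $p'$ be $p$ with the price of $j$ lowered. Add $\eta>0$ to every price outside $S$, obtaining $p_\eta$ and $p'_\eta$. By (F2) and GS, every bundle in $D(p'_\eta)$ lies inside $S$. By LAD, one of them has size at least $|S|$. So $S\in D(p'_\eta)$, and letting $\eta\to0$ gives the rebate property.

Assume (ii). First let $0<p\le q$ and $T\in D(q)$. Lower the prices from $q$ to $p$ one at a time, keeping track of a demanded bundle. If the item is in the bundle, the bundle stays demanded. Otherwise the bundle stays demanded until the price reaches its threshold. There Lemma~\ref{lem:swap} brings the item in without reducing the size. We end with $S\in D(p)$ such that $|S|\ge|T|$, and only items whose prices fell have entered.

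For general $p\le q$, write $T\in D(q)$ as the disjoint union of a lean bundle $T_0$ and a set $Z$ of free items. By Lemma~\ref{lem:unique}(b), $T_0$ is demanded at some $q'>0$ within $\eta$ of $q$ in each coordinate. Let $p'=q'\wedge(p+\eta\mathbf 1)$. This vector is positive and equals $q'$ on $Z$. The first case gives $S\in D(p')$ with $|S|\ge|T_0|$ and $S\cap Z=\emptyset$. For small $\eta$, the bundle $S\cup Z$ lies in $D(p)$. This proves LAD.

\subsubsection{Part 2: (ii) implies (iii) and the final statement}

If no large bundle is demanded at positive prices, then $u$ never buys two items, by Lemma~\ref{lem:unique}(b). She is then a splice with $v=0$. Otherwise define
\[
t^*=\inf\{U(p): p>0,\ D(p)\text{ contains a large bundle}\},\qquad \bar t=U(0).
\]
Then $0\le t^*<\bar t$. For a level $t\in(0,\bar t)$, let $\Sigma_t=\{p>0:U(p)=t\}$. Let $\cS_t$ be the family of bundles demanded somewhere on $\Sigma_t$. These bundles are nonempty.

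Along a ray through a positive vector, $U$ falls continuously from $\bar t$ to $0$, and it falls strictly while it is positive. So each such ray meets $\Sigma_t$ in one point, which depends continuously on the ray. Hence $\Sigma_t$ is nonempty and connected.

Scaling down the prices of a demanded bundle keeps it demanded. Therefore
\begin{equation}\label{eq:up}
p>0,\ S\in D(p)\quad\Longrightarrow\quad S\in\cS_t\ \text{ for all } t>0\text{ with } U(p)\le t<u(S,0).
\end{equation}
Say that two bundles are \emph{linked} at level $t$ if they share an item and are demanded at a common point of $\Sigma_t$. They are \emph{connected} if a chain of links at level $t$ joins them.

\paragraph{Step 1.} \emph{If $S\in\cS_t$ is large and $u(\{k\},0)>t$, then $S$ is connected to a large bundle in $\cS_t$ that contains $k$.}

We may assume $k\notin S$. Take $p\in\Sigma_t$ with $S\in D(p)$. Since $u(\{k\},0)>t$, the threshold $\theta_k(p)$ is positive. Lower the price of $k$ to it. We remain in $\Sigma_t$, and $S$ remains demanded. The bundle given by Lemma~\ref{lem:swap} is large, contains $k$ and meets $S$.

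\paragraph{Step 2.} \emph{For every $t\in(t^*,\bar t)$, the family $\cS_t$ contains a large bundle.}

If not, it contains a singleton $\{k\}$, and so $u(\{k\},0)>t$. By the definition of $t^*$ and by~\eqref{eq:up}, some $\cS_s$ with $0<s<t$ contains a large bundle. By Step 1, it contains a large bundle $S$ with $k\in S$. Then $u(S,0)>t$, so $S\in\cS_t$ by~\eqref{eq:up}, a contradiction.

\paragraph{Step 3.} \emph{For every $t\in(t^*,\bar t)$, any two bundles in $\cS_t$ are connected.}

Fix a large $S_0\in\cS_t$. We first connect each singleton $\{k\}\in\cS_t$ to $S_0$. Let $Y$ be the set of positive price vectors on $\I-k$ at which no bundle without $k$ gives utility above $t$. This set is upward closed, so it is connected. Since $u(\{k\},0)>t$, each point of $Y$ determines a unique positive price for $k$ at which the best bundle containing $k$ gives utility exactly $t$. This price varies continuously.

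Thus the part of $\Sigma_t$ where some demanded bundle contains $k$ is the graph of a continuous function on $Y$, and it is connected. It is covered by the finitely many relatively closed sets $\{p:T\in D(p)\}$ with $k\in T$. Hence all bundles in $\cS_t$ that contain $k$ are connected to each other. By Step 1, they are connected to $S_0$.

Since $\Sigma_t$ is connected, the same covering argument joins any two bundles of $\cS_t$ by a chain in which consecutive bundles $S,T$ are demanded at a common point $p\in\Sigma_t$. It remains to connect such a pair. If they intersect, they are linked. If both are singletons, both are connected to $S_0$. Otherwise they are disjoint and one of them, say $S$, is large. Any $k\in T$ has $p_k=\theta_k(p)$. Lemma~\ref{lem:swap} then gives a bundle in $D(p)$ that meets both $S$ and $T$.

\paragraph{Step 4.} \emph{There is a continuous, strictly increasing function $\varphi$ on $[0,\bar t]$, equal to the identity on $[0,t^*]$, such that the valuation $v(S)=\varphi(u(S,0))$ satisfies}
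\begin{equation}\label{eq:ql}
\varphi(U(p))=v(S)-p(S)\qquad\text{whenever } p>0,\ U(p)>t^*,\ S\in D(p).
\end{equation}

For $0\le t\le u(S,0)$, define the payment $V_S(t)$ by $u(S,V_S(t))=t$. It is continuous and strictly decreasing in $t$, and it vanishes at $t=u(S,0)$.

Suppose $S$ and $T$ are linked at level $t$. Lower the price of a shared item. Both bundles stay demanded, utility rises continuously and strictly, and both payments fall by the same amount. So $V_S-V_T$ is constant on some interval $[t,t+\eta)$. By Step 3, the same holds for all $S,T\in\cS_t$ when $t\in(t^*,\bar t)$.

Let $J_S=\{t\in(t^*,\bar t):S\in\cS_t\}$. By~\eqref{eq:up}, it is empty or an interval with right endpoint $u(S,0)$. On $J_S\cap J_T$, the function $V_S-V_T$ is continuous and locally constant to the right. It is therefore constant.

The intervals $J_S$ cover $(t^*,\bar t)$, and their endpoints cut it into finitely many pieces. On each piece, let $\varphi$ be $-V_S$ plus a constant, where $J_S$ contains the piece. By the previous paragraph, the choice of $S$ affects only the constant. Choose the constants so that $\varphi$ is continuous and $\varphi(t^*)=t^*$. Then $\varphi+V_S$ is constant on the closure of $J_S$. Evaluating at the right endpoint shows that this constant is $v(S)$, which proves~\eqref{eq:ql}. The valuation $v$ is monotone, and $v(\emptyset)=0$.

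\paragraph{Step 5.} \emph{Let $W(p)=\max_S\,(v(S)-p(S))$. If $U(p)\ge t^*$ or $W(p)\ge t^*$, then both inequalities hold and $D(p)=D_v(p)$.}

Let $\Omega=\{p\ge0:U(p)>t^*\}$. This set is relatively open and downward closed, and it contains $0$. By Lemma~\ref{lem:unique}(b) and continuity, the equality in~\eqref{eq:ql} holds for every $p\in\Omega$ and every lean $S\in D(p)$.

Take $p\in\Omega$ and any bundle $S$. For $s\in[0,1]$, let $p^s$ be $p$ with the prices on $S$ multiplied by $s$. At each $s$, the function $\varphi(U(p^s))+s\,p(S)$ equals one of the functions $v(T)-p^s(T)+s\,p(S)$. These are nondecreasing in $s$. Lemma~\ref{lem:select} gives
\[
\varphi(U(p))+p(S)\ \ge\ \varphi(U(p^0))\ \ge\ v(S).
\]
Hence $W=\varphi\circ U$ on $\Omega$. Every lean bundle of $D(p)$ is thus in $D_v(p)$, and adding free items gives $D(p)\subseteq D_v(p)$.

Conversely, apply Lemma~\ref{lem:unique}(b) to $v$. A lean bundle of $D_v(p)$ is the only bundle that $v$ demands at some points of $\Omega$ arbitrarily near $p$. So $u$ demands it at those points, and hence at $p$. Adding free items, we get $D=D_v$ on $\Omega$.

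If $p\notin\Omega$, the segment from $p$ to $0$ meets the relative boundary of $\Omega$. There $W=t^*$ by continuity, so $W(p)\le t^*$. Thus $\Omega=\{p:W(p)>t^*\}$.

Finally, suppose $U(p)=t^*$ and $S\in D(p)$. If $p(S)>0$, lowering a price in $S$ keeps $S$ demanded and enters $\Omega$. By continuity, $v(S)-p(S)=t^*$. If $p(S)=0$, then $u(S,0)=t^*$, and the same equality holds. So $W(p)=t^*$ and $D(p)\subseteq D_v(p)$. With $u$ and $v$ exchanged, this argument shows that $W(p)=t^*$ implies $U(p)=t^*$ and $D_v(p)\subseteq D(p)$.

\paragraph{Step 6.} \emph{If $U(p)<t^*$, then neither $u$ nor $v$ buys two items at $p$.}

For $u$, this follows from Lemma~\ref{lem:unique}(b) and the definition of $t^*$. Suppose $v$ buys two items at $p$. By Step 5, $W(p)<t^*$. Moving $p$ slightly, we may assume $p>0$ and $D_v(p)=\{S\}$ with $S$ large.

Then $v(S)>v(S-k)$, and so $u(S,0)>u(S-k,0)$, for each $k\in S$. Hence $u$ demands $S$ when its prices are small and positive and all other prices are $H$. It follows that $t^*<u(S,0)$, and so $t^*<v(S)$.

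Scale down the prices on $S$ in $p$ until $v(S)-p(S)=t^*$. The prices stay positive, and $S$ stays the only bundle that $v$ demands. By Step 5, it is the only bundle that $u$ demands at the final point. By (F1), $u$ also demands $S$ slightly before that point. There $W<t^*$, and hence $U<t^*$. This contradicts the definition of $t^*$.

\medskip
Steps 5 and 6 show that $u$ and $v$ agree on large purchases. By Lemma~\ref{lem:transfer}, $v$ satisfies GS. This proves (iii) and the final statement of the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:lattice}}

\subsubsection{Part 1: splices give a lattice}

By Theorem~\ref{thm:class}, every bidder satisfies GS, LAD and the rebate property. The set of Walrasian prices is nonempty by Theorem~\ref{thm:low}. It is closed by (F1), and it is bounded because every item with a positive price is bought.

Let $(p,(S_i))$ and $(q,(T_i))$ be equilibria with each $S_i$ lean, and let $M=\bigcup_iS_i$. Every item outside $M$ has $p_j=0$. By Lemma~\ref{lem:unique}(b), $S_i$ is bidder $i$'s only demanded bundle at points arbitrarily near $p$.

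\emph{The minimum.} Let $A=\{j:p_j\le q_j\}$ and $B=\I\setminus A$. Lemma~\ref{lem:meet} gives bundles $R_i\in D_i(p\wedge q)$ with
\[
R_i\subseteq(S_i\cap A)\cup(T_i\cap B),\qquad |R_i|\ge|S_i|.
\]
These bundles are disjoint. They lie inside $M$, because items in $B$ have $p_j>0$. Their sizes sum to at least $|M|$, so they partition $M$. Hence $p\wedge q$ is Walrasian.

\emph{The maximum.} Now let $A=\{j:p_j\ge q_j\}$ and $B=\I\setminus A$. Fix a bidder $i$. Obtain $q'$ from $q$ by slightly lowering the prices in $T_i\cap B$, keeping $q'>p$ on $B$. By Lemma~\ref{lem:unique}(a), these items are priced strictly below her thresholds at $q'$. Choose $p'$ very near $p$ with $D_i(p')=\{S_i\}$. Let $r$ equal $p'$ on $A$ and $q'$ on $B$, and take any $R_i\in D_i(r)$.

Since $r\ge p'$, GS gives $S_i\cap A\subseteq R_i$, and LAD gives $|R_i|\le|S_i|$. The vector equal to $p$ on $A$ and $q'$ on $B$ is at least $q'$, and $r$ is as near to it as we like. So GS and continuity give $T_i\cap B\subseteq R_i$. For small perturbations, $R_i\in D_i(p\vee q)$.

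Every item in $B$ has $q_j>0$, so it lies in some $T_i$. The bundles $R_i$ therefore cover $M\cup B$. Their sizes sum to at most $|M|$, so they partition $M$, and $B\subseteq M$. An item outside $M$ lies in $A$, and its price in $p\vee q$ is zero. Hence $p\vee q$ is Walrasian.

\subsubsection{Part 2: no other bidder does}

If $u$ is not a splice, then by Theorem~\ref{thm:class} she violates GS or the rebate property. Lemma~\ref{lem:needGS} or Lemma~\ref{lem:needR} gives the required market.\qed

\section{Conclusion}

When bidders care about their bundle and their total payment, the two classical lattice theorems are nearly the whole story. A domain can guarantee a lattice of prices only if income effects are confined to prices at which a bidder buys at most one item. For normal goods, the same restriction is needed just to guarantee a lowest equilibrium. Our results leave some questions about weaker order structure open:
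\begin{itemize}
\item \emph{How much order survives with inferior goods?} Bidders like the one in Example~\ref{ex:inferior} always admit a lowest equilibrium. We have not determined when they admit a highest one, or a lattice whose operations are not coordinatewise.
\item \emph{Is there an approximate lattice theorem?} If income effects are small, how far can the minimum of two equilibria be from an equilibrium?
\end{itemize}
Another question concerns richer models:
\begin{itemize}
\item \emph{What replaces splices when there are frictions?} Our proof uses the fact that a discount on one item is the same as cash. With item-specific taxes it is not, and the bidders covered by~\cite{Sch} remain to be classified.
\end{itemize}

\end{document}
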